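\documentclass[11pt]{article}
\usepackage[text={17cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tX}{\mathbb{X}}\newcommand{\tY}{\mathbb{Y}}
\newcommand{\tZ}{\mathbb{Z}}\newcommand{\tS}{\mathbb{S}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
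\newcommand{\R}{\mathsf{R}}\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{\mathrm{T}}\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}[section]

\begin{document}

\title{Efficient regression on Gaussian supporting series and Stein shrinkage\\
by singular spectrum analysis with projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular spectrum analysis (SSA) with projection is applied to two problems in
which one component of a series of length $N$ is completely unrestricted.
The first is regression on a fixed number of Gaussian supporting series, whose
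covariances are comparable with those of moving averages, with an arbitrary
residual independent of them. The coefficients are estimated by minimizing the
product of the SSA eigenvalues of the fitted residual. For white supporting
series and a window length $L\le N/C$, the mean squared error is at most
$(1+CL/N)L/N$ times the variance of generalized least squares on one window,
computed with the true lag-covariance matrix of the residual. The constant $C$
does not depend on the residual. The second problem is extraction of an arbitrary
signal from white Gaussian noise of known variance. If $N/L$ exceeds an explicit
constant, SSA with Efron--Morris shrinkage improves on the observed series for
every signal. It attains the risk of the best linear transformation of windows up
to a remainder of the optimal order $L$. Both results rest on a Wishart-type
estimate for determinants of trajectory matrices.
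\end{abstract}

\section{Introduction}

Singular spectrum analysis (SSA) decomposes a time series by means of the singular
value decomposition (SVD) of its trajectory matrix, see \cite{GNZ}. It is meant
for series whose structure is unknown. Golyandina and Shlemov \cite{GS} added a
parametric ingredient: in their SSA with projection, the rows and columns of the
trajectory matrix are first projected on prescribed subspaces. In their
experiments with linear trends, this method beats least squares when the residual
oscillates and loses slightly when the residual is white noise. They conclude by
proposing to use the structure of a supporting series.

Behind the comparison and the proposal lies one question: how accurate can an
estimate be if nothing is known about a part of the series? The natural standards
are generalized least squares (GLS) for regression and the Wiener--Kolmogorov
filter for signal extraction. Both require the covariance of the unknown part.
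We show that SSA meets these standards, in their versions for windows of length
$L$, in finite samples and with no assumption on that part.

\smallskip
The simplest case conveys the main result. Suppose that $x_n=\theta y_n+z_n$,
$n=1,\ldots,N$, where the observed supporting series $(y_n)$ is standard white
Gaussian noise and $(z_n)$ is any fixed sequence. Let $\hat\theta$ be the value
of $\vartheta$ that minimizes the product of the singular values of the
$L\times K$ trajectory matrix of $(x_n-\vartheta y_n)$, where $K=N-L+1$. There is
an absolute constant $C$ such that, for $K\ge CL$,
\begin{equation}\label{eq:intro}
\E(\hat\theta-\theta)^2\le\Bigl(1+\frac{CL}{K}\Bigr)\,\frac1K
\Bigl(\frac1L\sum_{i=1}^L\frac1{\nu_i}\Bigr)^{-1}.
\end{equation}
Here $\nu_i$ are the eigenvalues of the lag-covariance matrix $\bZ\bZ^\T/K$ of the
unobserved residual, and the right side is zero if one of them vanishes. Up to
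end effects, the error of least squares is given by the arithmetic mean of the
$\nu_i$. In \eqref{eq:intro} it is replaced by the harmonic mean, as for GLS.
The residual may contain trends, explosive components, jumps, and oscillations of
any amplitudes and frequencies. Theorem~\ref{th:reg} extends \eqref{eq:intro} to a
fixed number of Gaussian supporting series with covariances comparable to those
of moving averages, and it allows projections. The trend is a nuisance component
here; the theorem does not concern the coefficients of non-random regressors.

The second result is about an arbitrary signal in white Gaussian noise of known
variance $\sigma^2$. Multiply the $i$th SVD component by
$1-\kappa\sigma^2/\lambda_i$, where $\lambda_i$ is its eigenvalue and, in the
absence of projections, $\kappa=K-4L+2$. If $\kappa>0$, the reconstruction has a
smaller risk than the observed series for every signal. Its risk exceeds that of
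the best linear transformation of windows by at most $9L\sigma^2$
(Theorem~\ref{th:stein}), and no estimator can reduce this remainder below
$L\sigma^2/40$.

\smallskip
Regression with an unknown residual spectrum goes back to Hannan \cite{Hannan};
see also \cite{Amemiya}, and \cite{HR} for long memory. These works admit more
general regressors than we do. Their results are asymptotic, for a fixed
stationary residual with a positive and sufficiently regular spectral density.
The closest finite-sample result known to us is that of Simchowitz, Boczar and
Recht \cite{SBR}, who treat white Gaussian inputs, many lags and worst-case
residuals. Their oracle inequality loses a factor that grows with the order of the
filter and with the logarithm of the magnitude of the data. For a fixed number of
coefficients, our bound has neither loss and has the leading constant $1$.

Adaptive filtering of signals of unknown structure is studied in \cite{JN,OHJN}.
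The sharp oracle inequalities of \cite{OHJN} concern filters of restricted norm
and signals close to a shift-invariant subspace. The sequential method of
\cite{MW} requires a bounded signal. Shrinkage of the singular values of Hankel
matrices was examined numerically in \cite{YS}.

For matrices with independent columns, both of our procedures are classical. The
determinant criterion was used for multiresponse data by Box and Draper \cite{BD};
it also serves as a heuristic for Hankel rank minimization \cite{FHB}. The
shrinkage rule is due to Efron and Morris \cite{EM}. Its analysis through
superharmonic functions follows Stein \cite{Stein}, see \cite{MK}, and an oracle
inequality for it is given in \cite{Matsuda}. What has to be proved is that this
theory survives when the columns are overlapping windows of one series. The
lag-covariance matrix cannot simply be treated as a good estimate: for $L$
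proportional to $N$, its smallest eigenvalue tends to zero even for white noise
\cite{OK}. Our substitute for independence is Lemma~\ref{lem:key}. It exploits the
fact that two linear filters commute, which is also the basic device of \cite{JN}.

\smallskip
Section~\ref{sec:info} recalls SSA with projection and introduces the class of
Gaussian series under consideration. Section~\ref{sec:main} contains the
determinant inequality, the two estimation theorems and the algorithms.
Section~\ref{sec:ex} compares the estimates with the classical ones on examples
and shows the limits of the results. Section~\ref{sec:concl} concludes.

\section{Necessary information}\label{sec:info}

\subsection{SSA with projection}

Let $\tX=(x_1,\ldots,x_N)$ be a real series, $1\le L\le K=N-L+1$, and let
$\bX=\cT(\tX)=(x_{i+j-1})$ be its $L\times K$ trajectory matrix. The trajectory
matrices of $\tY,\tZ,\tS$ are $\bY,\bZ,\bS$. The symbols $\|\cdot\|$ and
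$\langle\cdot,\cdot\rangle$ refer to the Euclidean or Frobenius norm,
$\|\cdot\|_\op$ is the spectral norm, and $\preceq$ is the order of symmetric
matrices.

The term $x_n$ occurs $w_n\le L$ times in $\bX$, and the weighted norm of the series
is $\|\tX\|_w=\|\bX\|$. The adjoint operator $\cT^*$ sums a matrix along its
antidiagonals. Therefore
\begin{equation}\label{eq:adj}
\|\cT^*\bT\|^2\le L\|\bT\|^2 .
\end{equation}
\emph{Diagonal averaging} turns $\bT$ into the series with terms $(\cT^*\bT)_n/w_n$.
It corresponds to the orthogonal projection on the Hankel matrices.

Fix a subspace $\cC\subset\R^L$ of dimension $p<L$ and a linear recurrence relation
(LRR) $s_{i+q}=\sum_{k=1}^q a_ks_{i+q-k}$ of order $q\ge0$. Let $\cR_n\subset\R^n$
consist of the vectors satisfying this LRR, so that $\dim\cR_n\le q$. Put $m=L-p$.
Let the columns of the $L\times m$ matrix $\bP$ be an orthonormal basis of
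$\cC^\perp$, and let $\Pi$ be the orthogonal projector of $\R^K$ on $\cR_K^\perp$.
Define
\[
\bX^\circ=\bP^\T\bX\Pi,\qquad \bW(\tX)=\bX^\circ(\bX^\circ)^\T .
\]
SSA with projection of the columns on $\cC$ and of the rows on $\cR_K$ \cite{GS} is
the decomposition
\begin{equation}\label{eq:dec}
\bX=\bC+\sum_{i=1}^m\sqrt{\lambda_i}\,U_iV_i^\T ,
\end{equation}
where the sum is the SVD of $\bP\bX^\circ$ and $\bC$ is the projection part. Thus
$\det\bW(\tX)=\lambda_1\cdots\lambda_m$. Basic SSA is the case $p=q=0$.

A series is \emph{kept by the projections} if $\bX^\circ=0$. For example, if $\cC$
and $\cR_K$ consist of the polynomials of degrees less than $p$ and $q$, then all
polynomials of degree less than $p+q$ are kept \cite[Corollary~2]{GS}.

\subsection{Regular Gaussian series}

\begin{definition}\label{def:reg}
A centered Gaussian series $\tY$ of length $N$ is \emph{$\ell$-regular} if there are
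a number $\rho\ge1$ and a non-zero moving average
$\tilde y_n=\sum_{k=0}^M b_k\varepsilon_{n+k}$ of standard white Gaussian noise such
that
\[
\Cov\widetilde\tY\preceq\Cov\tY\preceq\rho\Cov\widetilde\tY,\qquad \rho(L+M)\le\ell .
\]
For such a series put $\Gamma=K^{-1}\E\,\bP^\T\bY\bY^\T\bP$.
\end{definition}

One can take $\ell=L$ for white noise and $\ell=L+M$ for any moving average of order
$M$, invertible or not. If a spectral density varies within a factor $\rho$, then
$\ell=\rho L$. For a stationary ARMA series, $\ell=\rho(L+M)$, where $\rho$ depends
only on the autoregressive part.

\begin{lemma}\label{lem:lin}
Let $\tY$ be $\ell$-regular. Then $\Gamma\succ0$ and, for any $m\times K$ matrix $\bT$,
\begin{gather}
\E\langle\bY^\circ,\bT\rangle^2\le\ell\tr(\bT^\T\Gamma\bT),\label{eq:lin}\\
(K-q\ell)\Gamma\preceq\E\,\bW(\tY)\preceq K\Gamma.\label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
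We have $\widetilde\bY=\Theta\bE$, where $\bE$ is the $(L+M)\times K$ trajectory
matrix of $(\varepsilon_n)$ and $\Theta^\T f=b*f$ is the convolution of $f\in\R^L$
with $b$. The convolution is injective, so
$\Gamma\succeq\bP^\T\Theta\Theta^\T\bP\succ0$. By \eqref{eq:adj} for the window $L+M$,
\[
\E\langle\bP^\T\bY,\bT\rangle^2\le\rho\,\E\langle\bE,\Theta^\T\bP\bT\rangle^2
\le\rho(L+M)\|\Theta^\T\bP\bT\|^2\le\ell\tr(\bT^\T\Gamma\bT).
\]
Replacing $\bT$ by $\bT\Pi$ gives \eqref{eq:lin}. Further,
$K\Gamma-\E\,\bW(\tY)=\sum_e\E\,\bP^\T\bY ee^\T\bY^\T\bP$, where $e$ runs over an
orthonormal basis of $\cR_K$. The displayed bound with $\bT=ue^\T$, $u\in\R^m$, shows
that each term is at most $\ell\Gamma$.
\end{proof}

\subsection{Standard inequalities}

For $\bA_0\succ0$ and $\bA\succeq0$,
\begin{equation}\label{eq:conc}
\log\det\bA\le\log\det\bA_0+\tr\bigl(\bA_0^{-1}(\bA-\bA_0)\bigr),\qquad
\det(\bI+\bA)\ge1+\tr\bA .
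\end{equation}
If the covariance matrix of a centered Gaussian vector $g$ has spectral norm at most
$\eta$ and trace at most $t$, then
\begin{equation}\label{eq:gauss}
\Var\|g\|^2\le2\eta t,\qquad
\E\,e^{\lambda\|g\|^2}\le e^{2\lambda t}\quad\text{for }0\le4\lambda\eta\le1 .
\end{equation}
Also, for every $k\ge1$ the $L^k$ and $L^2$ norms are equivalent on polynomials of
degree at most two in Gaussian variables, with constants depending only on $k$.

\section{SSA with the determinant criterion}\label{sec:main}

\subsection{Determinant of a perturbed trajectory matrix}

We begin with the lemma that uses the Hankel structure of the unknown component.
A filtered copy of $\tY$ can lie almost entirely in the row space of a fixed
trajectory matrix. The lemma shows that this does not happen on average over the
filters that whiten that matrix.

\begin{lemma}\label{lem:key}
Let $\tX$ be any fixed series and let $\tY$ be $\ell$-regular, $\ell\le K$. Let $\bF$
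be an invertible $m\times m$ matrix such that $\bV=(\bF\bX^\circ)^\T$ satisfies
$\|\bV\|_\op\le1$. Then
\[
\E\|\bF\bY^\circ\bV\|^2\le\bigl((2+q)\ell-1\bigr)\tr(\bF\Gamma\bF^\T).
\]
\end{lemma}

\begin{proof}
The left side is a sum of variances of linear functionals of $\tY$. By
Definition~\ref{def:reg}, it suffices to consider $\tY=\widetilde\tY$ and
$\ell=L+M$.

Let $f_i\in\R^L$ be the rows of $\bF\bP^\T$, and put $g_i=b*f_i\in\R^\ell$. The Gram
matrix of the $g_i$ is $\bF\Gamma\bF^\T$. Multiplication of $\bF$ on the left by an
orthogonal matrix changes neither side of the inequality. So we may assume that
the $g_i$ are orthogonal. Put $\tau_i=\|g_i\|^2>0$ and $\tau=\sum_i\tau_i$. The
columns of $\bV$ are $v_j=\Pi\bX^\T f_j$, and
\begin{equation}\label{eq:bessel}
\|v_j\|\le1,\qquad \sum_j\langle v_j,h\rangle^2\le\|h\|^2\quad\text{for all }h\in\R^K.
\end{equation}

Since $\Pi v_j=v_j$, the $(i,j)$ entry of $\bF\bY^\circ\bV$ is $g_i^\T\bE v_j$. Its
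variance is $\|g_i*v_j\|^2$. By Parseval's identity, reversing $g_i$ does not change
this norm. Hence
\begin{equation}\label{eq:sum}
\E\|\bF\bY^\circ\bV\|^2=\sum_{i,j}\ \sum_{s=1-\ell}^{K-1}\langle g_i,v_j[s]\rangle^2,
\end{equation}
where $v[s]$ consists of the coordinates $s+1,\ldots,s+\ell$ of the vector $v$
extended by zeros. We split this sum into three parts.

Let $1\le k<\ell$. The shift $s=K-k$ involves only the first $k$ coordinates of
$g_i$, and the shift $s=-k$ involves only the remaining ones. By \eqref{eq:bessel},
these two shifts together contribute at most $\tau_i$ after summation over $j$.
So all the boundary shifts contribute at most $(\ell-1)\tau$.

The other shifts form the vectors $u_{ij}=(\langle g_i,v_j[s]\rangle)_{s=0}^{K-\ell}$.
Write $u_{ij}=u'_{ij}+u''_{ij}$, where $u''_{ij}\in\cR_{K-\ell+1}$ and $u'_{ij}$ is
orthogonal to this space. For a unit vector $e$ we have
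$\langle u_{ij},e\rangle=\langle v_j,e*g_i\rangle$ and $\|e*g_i\|^2\le\ell\tau_i$.
Letting $e$ run over an orthonormal basis of $\cR_{K-\ell+1}$ and using
\eqref{eq:bessel}, we get $\sum_{i,j}\|u''_{ij}\|^2\le q\ell\tau$.

The vector $v_j$ differs from $\bX^\T f_j$ by an element of $\cR_K$, and all segments
of this element satisfy the LRR. Therefore, modulo $\cR_{K-\ell+1}$, the vector
$u_{ij}$ is the series $\tX$ passed through the filter $b*f_i*f_j$. This filter is
symmetric in $i$ and $j$. Consequently, $u'_{ij}=u'_{ji}$. Bessel's inequality for
the orthogonal system $(g_i)$ gives
\[
\sum_i\frac{\|u'_{ij}\|^2}{\tau_i}\le\sum_i\frac{\|u_{ij}\|^2}{\tau_i}
\le\sum_{s=0}^{K-\ell}\|v_j[s]\|^2\le\ell .
\]
By the symmetry,
\[
\sum_{i,j}\|u'_{ij}\|^2
\le\sum_{i,j}\frac12\Bigl(\frac{\tau_j}{\tau_i}+\frac{\tau_i}{\tau_j}\Bigr)\|u'_{ij}\|^2
=\sum_j\tau_j\sum_i\frac{\|u'_{ij}\|^2}{\tau_i}\le\ell\tau .
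\]
Adding the three parts of \eqref{eq:sum} proves the lemma.
\end{proof}

For a fixed $m\times m$ matrix $\bD\succeq0$ put
\begin{equation}\label{eq:phi}
\Phi(\tX)=\tfrac12\log\det\bigl(\bD+\bW(\tX)\bigr),\qquad \kappa=K-(4+3q)\ell+2 .
\end{equation}
Denote by $\Phi'[\tY]$ and $\Phi''[\tY]$ the first two derivatives of
$t\mapsto\Phi(\tX+t\tY)$ at $t=0$. Note that $\kappa>0$ implies $\ell\le K$.

\begin{lemma}\label{lem:lap}
Let $\tY$ be $\ell$-regular, $\ell\le K$, and let $\tX$ be a fixed series for which
$\bA=(\bD+\bW(\tX))^{-1}$ exists. Then $\Phi'[\tY]=\langle\bY^\circ,\bA\bX^\circ\rangle$
and
\[
\E\,\Phi'[\tY]^2\le\ell\tr(\bA\Gamma),\qquad \E\,\Phi''[\tY]\ge\kappa\tr(\bA\Gamma).
\]
If $\bD\succ0$, the first two derivatives of $\Phi$ are bounded on $\R^N$.
\end{lemma}

\begin{proof}
Take $\bF=\bA^{1/2}$ and $\bV=(\bF\bX^\circ)^\T$, so that $\bV^\T\bV\preceq\bI$. Put
$\bB=\bF\bY^\circ\bV$ and $\bG=\bF\bW(\tY)\bF$. Then
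\[
\Phi(\tX+t\tY)-\Phi(\tX)=\tfrac12\log\det\bigl(\bI+t(\bB+\bB^\T)+t^2\bG\bigr).
\]
Hence $\Phi'[\tY]=\tr\bB$ and
$\Phi''[\tY]=\tr\bG-\frac12\|\bB+\bB^\T\|^2\ge\tr\bG-2\|\bB\|^2$. The first bound
follows from \eqref{eq:lin} and $\bA\bW(\tX)\bA\preceq\bA$. The second follows from
\eqref{eq:mean} and Lemma~\ref{lem:key}. If $\bD\succ0$, then $\bF$ and $\bV$ are
bounded uniformly in $\tX$.
\end{proof}

\begin{theorem}\label{th:det}
Let $\tY$ be $\ell$-regular, $c>0$ and $\kappa_c=\kappa-2c\ell>0$. Then, for every
fixed series $\tX$ and every $\bD\succeq0$,
\[
\E\det\bigl(\bD+\bW(\tX+\tY)\bigr)^{-c}\le\det\bigl(\bD+\bW(\tX)+\kappa_c\Gamma\bigr)^{-c}.
\]
\end{theorem}

\begin{proof}
By monotone convergence, we may assume that $\bD\succ0$. For $s\ge0$ let
\[
v(\tX,s)=\det\bigl(\bD+s\Gamma+\bW(\tX)\bigr)^{-c}.
\]
Then $v=e^{-2c\Phi}$, where $\Phi$ and $\bA$ are now built from $\bD+s\Gamma$. We have
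$\partial_sv=-cv\tr(\bA\Gamma)$. By Lemma~\ref{lem:lap}, at every point $(\tX,s)$,
\[
\tfrac12\E\,v''[\tY]=cv\bigl(2c\,\E\,\Phi'[\tY]^2-\E\,\Phi''[\tY]\bigr)
\le-c\kappa_cv\tr(\bA\Gamma)=\kappa_c\,\partial_sv .
\]
The function $v$ and the derivatives involved are bounded. Let $\tY'$ be an
independent copy of $\tY$. Gaussian integration by parts gives, for $0<t<1$,
\[
\frac{d}{dt}\,\E\,v\bigl(\tX+\sqrt t\,\tY,\ \kappa_c(1-t)\bigr)
=\E\bigl(\tfrac12v''[\tY']-\kappa_c\,\partial_sv\bigr)\le0 .
\]
It remains to compare the values at $t=1$ and $t=0$.
\end{proof}

\begin{remark}
By Jensen's inequality, the opposite bound holds with $K$ in place of $\kappa_c$.
The range of $c$ is also nearly exact. For white noise and $p=q=0$ the theorem
allows $2cL<N-5L+3$. For $\tX=0$, $\bD=0$ and $2cL\ge N$ the expectation is infinite,
since the determinant is a homogeneous polynomial of degree $2L$ on $\R^N$.
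\end{remark}

\subsection{Regression on supporting series}

Let $\tY^{(1)},\ldots,\tY^{(d)}$ be observed supporting series, and write
$\tY_\delta=\sum_k\delta_k\tY^{(k)}$ for $\delta\in\R^d$. We assume that these series
are jointly Gaussian and that $\tY_\delta$ is $\ell$-regular for every $\delta\ne0$.
Let $\Gamma_\delta$ be the corresponding matrix from Definition~\ref{def:reg}, with
$\Gamma_0=0$. For instance, $d$ consecutive lags of a white noise satisfy the
assumption with $\ell=L+d-1$. The model and the estimator are
\begin{equation}\label{eq:model}
\tX=\tY_\theta+\tZ,\qquad
\hat\theta\in\operatorname*{argmin}_{\vartheta\in\R^d}\ \det\bW(\tX-\tY_\vartheta).
\end{equation}

For an $m\times m$ matrix $\Sigma\succ0$ define the symmetric $d\times d$ matrices
$\bJ(\Sigma)$ and $\Omega(\Sigma)$ by
\[
\delta^\T\bJ(\Sigma)\delta=\tr(\Sigma^{-1}\Gamma_\delta),\qquad
\Omega(\Sigma)=\bJ(\Sigma)^{-1}.
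\]
Thus $\bJ(\Sigma)$ is the mean GLS information in one projected window whose
residual has the known covariance $\Sigma$. For singular $\Sigma\succeq0$ put
$\Omega(\Sigma)=0$. This is the limit of $\Omega(\Sigma+\epsilon\bI)$ as
$\epsilon\downarrow0$, because $\Gamma_\delta\succ0$ for $\delta\ne0$.

\begin{theorem}\label{th:reg}
There is a constant $C$, depending only on $d$ and $q$, with the following property.
Let the supporting series be jointly Gaussian, let $\tY_\delta$ be $\ell$-regular for
all $\delta\ne0$, and let $K\ge C\ell$. Then, for every $\theta$ and every fixed series
$\tZ$, the minimum in \eqref{eq:model} is attained almost surely, and any measurable
minimizer satisfies
\begin{equation}\label{eq:main}
\E(\hat\theta-\theta)(\hat\theta-\theta)^\T\preceq
\Bigl(1+\frac{C\ell}{K}\Bigr)\frac{\ell}{K}\ \Omega\Bigl(\frac{\bW(\tZ)}{K}\Bigr).
\end{equation}
In particular, $\hat\theta=\theta$ almost surely if $\bZ^\circ$ has rank less than $m$.
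\end{theorem}

\begin{proof}
Put $\eta=\ell/K$ and $c=1/(16\eta)$. Constants $C$ depend only on $d$ and $q$,
constants $C_k$ depend also on $k$, and $\eta$ is assumed small in terms of them.
For a random quantity we write $\xi=O(\eta^\alpha)$ if, for each $k$, we have
$\E\|\xi\|^k\le C_k\eta^{\alpha k}$ whenever $\eta\le1/C_k$. By H\"older's inequality,
the exponents $\alpha$ add under multiplication. Only finitely many $k$ will be
needed.

The vector $\hat\delta=\theta-\hat\theta$ minimizes $\det\bW_\delta$, where
$\bW_\delta=\bW(\tZ+\tY_\delta)$.

\smallskip
\textbf{1st step: Zeros of the criterion.}
For small $\eta$ we have $\kappa-4c\ell\ge K/2$. Theorem~\ref{th:det} gives
\begin{equation}\label{eq:neg}
\E(\det\bW_\delta)^{-2c}\le\det\bigl(\bW_0+\tfrac K2\Gamma_\delta\bigr)^{-2c},
\qquad\delta\ne0 .
\end{equation}
The right side is continuous on $\R^d\setminus\{0\}$. By Fubini's theorem,
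$(\det\bW_\delta)^{-2c}$ is almost surely locally integrable there. Since $2c\ge d$,
the polynomial $\det\bW_\delta$ then has no zeros outside the origin. This proves
the theorem for singular $\bW_0$. From now on $\bW_0\succ0$.

\smallskip
\textbf{2nd step: Normalization.}
The assumptions and \eqref{eq:main} are invariant under invertible linear changes of
the parameter. So we may assume that $\bJ(\bW_0/K)=\bI$. With $\bF=\bW_0^{-1/2}$, this
means that $K\tr(\bF\Gamma_\delta\bF)=\|\delta\|^2$. Put
\[
\bV=(\bF\bZ^\circ)^\T,\quad \bN_\delta=\bF\bY^\circ_\delta,\quad \bB_\delta=\bN_\delta\bV,
\quad \bM_\delta=\bB_\delta+\bB_\delta^\T+\bN_\delta\bN_\delta^\T .
\]
Then $\bV^\T\bV=\bI$ and $\bI+\bM_\delta=(\bV^\T+\bN_\delta)(\bV^\T+\bN_\delta)^\T$. The
function to be minimized is
\[
\Psi(\delta)=\det(\bI+\bM_\delta)=\det\bW_\delta/\det\bW_0 .
\]
Write $\bN_k,\bB_k$ when $\delta$ is the $k$th basis vector. Define $\beta\in\R^d$ and
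the $d\times d$ matrices $\bH,\Delta$ by
\[
\beta_k=\tr\bB_k=\langle\bN_k,\bV^\T\rangle,\qquad
H_{kl}=\langle\bN_k,\bN_l\rangle,\qquad\Delta=\bH-\bI .
\]
Lemmas~\ref{lem:lin} and \ref{lem:key} show that, for any fixed matrix $\bT$,
\begin{equation}\label{eq:mom}
\E\langle\bN_\delta,\bT\rangle^2\le\eta\|\delta\|^2\|\bT\|_\op^2,\qquad
-q\eta\bI\preceq\E\Delta\preceq0,\qquad \E\|\bB_k\|^2\le(2+q)\eta .
\end{equation}
In particular, $\E\beta\beta^\T\preceq\eta\bI$. By \eqref{eq:gauss}, the variance of
$\delta^\T\bH\delta=\|\bN_\delta\|^2$ is at most $2\eta\|\delta\|^4$. Equivalence of
moments shows that $\beta$, $\bB_k$ and $\Delta$ are $O(\eta^{1/2})$.

\smallskip
\textbf{3rd step: Moments of the criterion.}
Put $\bR=\bI+K\bF\Gamma_\delta\bF$ and $\Lambda=\log\det\bR$. By \eqref{eq:conc},
$\Lambda\ge\log(1+\|\delta\|^2)$. Since $1+t/2\ge\sqrt{1+t}$, inequality \eqref{eq:neg}
implies $\E\Psi(\delta)^{-2c}\le e^{-c\Lambda}$.

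We also need the larger determinant
$\Psi_+(\delta)=\det\bigl(\bI+\bM_\delta+\sum_k\bN_k\bN_k^\T\bigr)$. By \eqref{eq:conc}
with $\bA_0=\bR\succeq\bI$,
\begin{equation}\label{eq:plus}
\log\Psi_+(\delta)\le\Lambda+2\langle\bR^{-1/2}\bN_\delta,\bR^{-1/2}\bV^\T\rangle
+\|\bR^{-1/2}\bN_\delta\|^2+\sum_k\|\bN_k\|^2 .
\end{equation}
Lemma~\ref{lem:lin} gives
\[
\E\langle\bR^{-1/2}\bN_\delta,\bT\rangle^2\le\eta\tr\bigl(\bT^\T(\bI-\bR^{-1})\bT\bigr),
\qquad \E\|\bR^{-1/2}\bN_\delta\|^2\le\tr(\bI-\bR^{-1})\le\Lambda .
\]
So the inner product in \eqref{eq:plus} is a centered Gaussian variable of variance at
most $\eta\Lambda$. The covariances of $\bR^{-1/2}\bN_\delta$ and $\bN_k$ have spectral
norms at most $\eta$, and traces at most $\Lambda$ and $1$ respectively. H\"older's
inequality for $d+2$ factors and \eqref{eq:gauss} yield
$\E\Psi_+(\delta)^d\le Ce^{C\Lambda}$. By the Cauchy--Schwarz inequality, for small
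$\eta$,
\begin{equation}\label{eq:joint}
\E\,\Psi(\delta)^{-c}\Psi_+(\delta)^{d/2}\le Ce^{-c\Lambda/2+C\Lambda}
\le C(1+\|\delta\|^2)^{-c/4}.
\end{equation}

\smallskip
\textbf{4th step: Absence of distant minima.}
A distant minimum of $\Psi$ could be very narrow, and the factor $\Psi_+^{d/2}$
compensates for this. Put
\[
h(\delta)=1+\sum_k\tr\bigl(\bN_k^\T(\bI+\bM_\delta)^{-1}\bN_k\bigr).
\]
By the 1st step, $h$ is almost surely finite everywhere. By \eqref{eq:conc},
$\Psi_+\ge\Psi h$.

Let $\Psi(\delta_0)\le1$, and let $\zeta$ range over the ball
$\|\zeta\|^2\le1/(c\,h(\delta_0))$. By the Cauchy--Schwarz inequality,
\[
\tr\bigl(\bN_\zeta^\T(\bI+\bM_{\delta_0})^{-1}\bN_\zeta\bigr)\le1/c\le1 .
\]
This has two consequences. First,
\[
\bI+\bM_{\delta_0+\zeta}\preceq2(\bI+\bM_{\delta_0})+2\bN_\zeta\bN_\zeta^\T
\preceq4(\bI+\bM_{\delta_0}),
\]
so $h(\delta_0+\zeta)\ge h(\delta_0)/4$. Second, by \eqref{eq:conc} with
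$\bA_0=\bI+\bM_{\delta_0}$, the value $\log\Psi(\delta_0+\zeta)$ is at most $1/c$ plus a
linear form in $\zeta$. Hence $\Psi\le e^{1/c}$ on a half of the ball. On this half,
\[
\Psi^{-c}\Psi_+^{d/2}\ge\Psi^{-(c-d/2)}h^{d/2}\ge e^{-1}\bigl(h(\delta_0)/4\bigr)^{d/2}.
\]
The integral of $\Psi^{-c}\Psi_+^{d/2}$ over the ball is therefore at least
$c^{-d/2}/C$. Since $h\ge1$, all points $\delta=\delta_0+\zeta$ of the ball satisfy
$\sqrt c\,\|\delta_0\|\le1+\sqrt c\,\|\delta\|$. Consequently,
\[
\sup_{\Psi(\delta_0)\le1}\bigl(\sqrt c\,\|\delta_0\|\bigr)^k\le
Cc^{d/2}\int_{\R^d}\bigl(1+\sqrt c\,\|\delta\|\bigr)^k\,\Psi^{-c}\Psi_+^{d/2}\,d\delta .
\]
By \eqref{eq:joint}, the expectation of the right side is at most
\[
C\int_{\R^d}(1+\|z\|)^k\,(1+\|z\|^2/c)^{-c/4}\,dz .
\]
This integral decreases in $c$ and is finite for $c>2(k+d)$. So the set
$\{\Psi\le1\}$, which contains the origin, is almost surely compact. The minimum is
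attained in it, and $\hat\delta=O(\eta^{1/2})$.

\smallskip
\textbf{5th step: Expansion of the minimizer.}
Let $\bM$ and $\partial_k\bM$ be the matrix $\bM_\delta$ and its partial derivatives at
$\delta=\hat\delta$. Then
\[
\|\bM\|\le2\|\hat\delta\|\sum_k\|\bB_k\|+\|\hat\delta\|^2\tr\bH=O(\eta),\qquad
\|\partial_k\bM\|\le2\|\bB_k\|+2\|\hat\delta\|\tr\bH=O(\eta^{1/2}).
\]
Put $r=\beta+\bH\hat\delta$, so that $r=O(\eta^{1/2})$ and $2r_k=\tr\partial_k\bM$. At the
minimum, $\tr\bigl((\bI+\bM)^{-1}\partial_k\bM\bigr)=0$. Hence
$2r_k=\tr\bigl((\bI+\bM)^{-1}\bM\,\partial_k\bM\bigr)$. Considering the cases
$\|\bM\|\le1/2$ and $\|\bM\|>1/2$ separately, we get
\[
|r_k|\le\|\bM\|\,\|\partial_k\bM\|+4\|\bM\|^2|r_k|=O(\eta^{3/2}).
\]
Multiplication of $(\bI+\Delta)\hat\delta=r-\beta$ by $\bI-\Delta$ gives
\[
\hat\delta=-\beta+\Delta\beta+\Delta^2\hat\delta+(\bI-\Delta)r
=-\beta+\Delta\beta+O(\eta^{3/2}).
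\]
Thus, for a unit vector $a$,
\[
\E(a^\T\hat\delta)^2\le\E(a^\T\beta)^2-2\,\E(a^\T\beta)(a^\T\Delta\beta)+C\eta^2 .
\]
The first term is at most $\eta$. For the second, the formula for fourth Gaussian
moments gives
\[
\E\,\beta_i\beta_j\Delta_{kl}=\E\beta_i\beta_j\cdot\E\Delta_{kl}
+\langle\E\beta_i\bN_k,\E\beta_j\bN_l\rangle+\langle\E\beta_i\bN_l,\E\beta_j\bN_k\rangle .
\]
By \eqref{eq:mom}, $|\E\Delta_{kl}|\le q\eta$ and
$\|\E\beta_i\bN_k\|=\max_{\|\bT\|=1}\E\,\beta_i\langle\bN_k,\bT\rangle\le\eta$. Therefore
$\E(a^\T\hat\delta)^2\le\eta+C\eta^2$, which is \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:gls}
Under the assumptions of Theorem~\ref{th:reg}, let $\tZ$ be random and independent of
the supporting series.

\emph{(a)} If $\E\,\bW(\tZ)\preceq K\Sigma$, then \eqref{eq:main} holds with
$\Omega(\Sigma)$ on the right.

\emph{(b)} Let the supporting series be jointly stationary. Let $\tZ$ be a fixed series
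kept by the projections plus a centered second-order stationary series with
$L\times L$ covariance matrix $\Sigma_L$. Then one can take
$\Sigma=\bP^\T\Sigma_L\bP$. The matrix $\Omega(\Sigma)$ does not exceed the covariance of
the GLS estimator that uses $L$ consecutive observations, knows $\Sigma_L$ and treats
$\cC$ as a space of nuisance regressors.
\end{corollary}

\begin{proof}
Let $j$ be uniform on $\{1,\ldots,K\}$ and independent of the series. Let $\Xi$ be the
$m\times d$ matrix whose $k$th column is the $j$th column of $\bP^\T\bY^{(k)}$. For
$\Sigma\succ0$ we have $\bJ(\Sigma)=\E\,\Xi^\T\Sigma^{-1}\Xi$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:var}
a^\T\Omega(\Sigma)a=\min\{\E\,u^\T\Sigma u:\ \E\,\Xi^\T u=a\},
\end{equation}
where $u$ runs over square-integrable random vectors; the minimum is attained at
$u=\Sigma^{-1}\Xi\,\Omega(\Sigma)a$. So $\Omega$ is concave and increasing. Now (a)
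follows by conditioning on $\tZ$, applying Jensen's inequality to
$\bW(\tZ)/K+\epsilon\bI$ and letting $\epsilon\downarrow0$.

In (b), $\E\,\bW(\tZ)\preceq K\bP^\T\Sigma_L\bP$, and by stationarity we may fix $j$.
The GLS estimate of $a^\T\theta$ is the inner product of the window with a vector
$\bP u$ such that $\Xi^\T u=a$. Its conditional variance is $u^\T\Sigma u$, so
\eqref{eq:var} applies. For singular $\Sigma$ there is nothing to prove.
\end{proof}

In the next statement $d\omega$ is the Lebesgue measure on the circle normalized to
total mass $1$, and covariances are the Fourier coefficients of spectral measures.

\begin{corollary}\label{cor:asy}
Let the supporting series form a centered stationary Gaussian vector series with a
continuous positive definite spectral density $\mathbf f$. Let $p=0$, let $q$ be fixed,
and let $\tZ$ be as in Corollary~\ref{cor:gls}(b), with a fixed spectral measure
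$\mu$ whose absolutely continuous part is $g\,d\omega$. If $L\to\infty$ and $L/N\to0$,
then, for every $a\in\R^d$,
\[
\limsup_{N\to\infty}N\,\E\bigl(a^\T(\hat\theta-\theta)\bigr)^2
\le a^\T\Bigl(\int\frac{\mathbf f}{g}\,d\omega\Bigr)^{-1}a .
\]
The right side is understood as zero if $1/g$ is not integrable.
\end{corollary}

\begin{proof}
Fix $\rho>1$. A suitably scaled Fej\'er mean $\mathbf f_0$ of $\mathbf f$, of some degree
$M$, satisfies $\mathbf f_0\preceq\mathbf f\preceq\rho\mathbf f_0$. By the
Fej\'er--Riesz theorem, all $\tY_\delta$ with $\delta\ne0$ are $\rho(L+M)$-regular. As
$\rho$ is arbitrary, it remains to bound $\bJ(\Sigma_L)/L$ from below. We may assume
that $\Sigma_L\succ0$.

Let $\bT$ be the $L\times L$ Toeplitz matrix of a real even trigonometric polynomial
$\psi$. From $\Sigma_L^{-1}\succeq2\bT-\bT\Sigma_L\bT$ we obtain, with
$e_\omega=(e^{\mathrm ij\omega})_{j=1}^L$,
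\[
\delta^\T\bJ(\Sigma_L)\delta\ge2\int e_\omega^*\Gamma_\delta\bT e_\omega\,d\omega
-\int(\bT e_\omega)^*\Gamma_\delta\bT e_\omega\,d\mu .
\]
The norms $\|\bT e_\omega-\psi(\omega)e_\omega\|$ and $\|\Gamma_\delta\|_\op$ are bounded.
By Fej\'er's theorem, $e_\omega^*\Gamma_\delta e_\omega/L$ tends to
$\delta^\T\mathbf f(\omega)\delta$ uniformly. So $\bJ(\Sigma_L)/L$ dominates a matrix
tending to $2\int\psi\mathbf f\,d\omega-\int\psi^2\mathbf f\,d\mu$. Let $\psi$ approach, in
$L^2(d\omega+d\mu)$, the even function that vanishes on a null set carrying the
singular part of $\mu$ and equals $\min(1/g,k)$ elsewhere. The resulting limit is at
least $\int\min(1/g,k)\,\mathbf f\,d\omega$. Finally, let $k\to\infty$.
\end{proof}

The limit in Corollary~\ref{cor:asy} is the classical asymptotic variance of GLS on
the whole series \cite{Hannan}. Here the residual need not be ergodic, and its
spectrum may have zeros, poles and a singular part.

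\subsection{Signal extraction}

Now let $\tX$ be a fixed signal $\tS$ plus white Gaussian noise of known variance
$\sigma^2>0$. In this subsection $\ell=L$, so that $\kappa=K-(4+3q)L+2$. Keep the
projection part of \eqref{eq:dec} and shrink the rest:
\begin{equation}\label{eq:shr}
\widetilde\bX=\bC+\sum_{i=1}^m\Bigl(1-\frac{\kappa\sigma^2}{\lambda_i}\Bigr)
\sqrt{\lambda_i}\,U_iV_i^\T .
\end{equation}
Let $\widetilde\tS$ be the diagonal average of $\widetilde\bX$. Define $\widehat\tS$ by
$\hat s_n=x_n+(w_n/L)(\tilde s_n-x_n)$. The two series differ only in the first and
last $L-1$ terms.

\begin{theorem}\label{th:stein}
Let $\kappa>0$; for Basic SSA this means $N\ge5L-2$. For an arbitrary signal $\tS$, let
$\nu_1,\ldots,\nu_m$ be the eigenvalues of $\bW(\tS)/K$, and put
\[
\gamma=\frac{\kappa^2}{KL}\sum_{i=1}^m\frac{\sigma^4}{\nu_i+\sigma^2}>0 .
\]
Then
\begin{equation}\label{eq:dom}
\E\|\widehat\tS-\tS\|^2\le\E\|\tX-\tS\|^2-\gamma,\qquad
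\E\|\widetilde\tS-\tS\|_w^2\le\E\|\tX-\tS\|_w^2-L\gamma .
\end{equation}
Consequently,
\begin{equation}\label{eq:oracle}
\E\|\widehat\tS-\tS\|^2\le\frac{N\sigma^2}{L}
\Bigl(p+\sum_{i=1}^m\frac{\nu_i}{\nu_i+\sigma^2}\Bigr)+(9+6q)L\sigma^2 .
\end{equation}
\end{theorem}

\begin{proof}
We may take $\sigma=1$, so that $\Gamma=\bI$ for the noise. By Theorem~\ref{th:det} with a
small $c$, the matrix $\bW(\tX)$ is almost surely invertible. With $\bA$ and $\Phi$
built from $\bD=0$,
\[
\widetilde\bX=\bX-\kappa\bP\bA\bX^\circ,\qquad
\widehat\tS=\tX-\frac\kappa L\nabla\Phi,\qquad \nabla\Phi=\cT^*(\bP\bA\bX^\circ).
\]
First use these formulas with $\bD=\epsilon\bI$, $\epsilon>0$. Integration by parts and
Lemma~\ref{lem:lap} give
\[
\E\langle\bX-\bS,\bP\bA\bX^\circ\rangle=\E\langle\tX-\tS,\nabla\Phi\rangle
=\E\sum_n\frac{\partial^2\Phi}{\partial x_n^2}\ge\kappa\,\E\tr\bA .
\]
Also $\|\bP\bA\bX^\circ\|^2\le\tr\bA$, and $\|\nabla\Phi\|^2\le L\tr\bA$ by \eqref{eq:adj}.
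Expanding the squares, we get
\[
\E\|\widehat\tS-\tS\|^2\le N-\frac{\kappa^2}{L}\,\E\tr\bA,\qquad
\E\|\widetilde\bX-\bS\|^2\le LK-\kappa^2\,\E\tr\bA .
\]
By Jensen's inequality and \eqref{eq:mean},
$\E\tr\bA\ge\tr\bigl(\bW(\tS)+(K+\epsilon)\bI\bigr)^{-1}$. Diagonal averaging does not
increase the distance to $\bS$. Letting $\epsilon\downarrow0$ and using Fatou's lemma
proves \eqref{eq:dom}.

Since $\kappa^2/K\ge2\kappa-K$, we have $0\le N-\kappa^2/K\le(9+6q)L$. Together with
$\sum_i(\nu_i+1)^{-1}\le L$, this gives $\gamma\ge(N/L)\sum_i(\nu_i+1)^{-1}-(9+6q)L$,
and \eqref{eq:oracle} follows.
\end{proof}

\begin{remark}
For $L=1$ and $p=q=0$, the estimator is exactly that of James and Stein, with
$\kappa=N-2$. For any $L$ and $p=q=0$, the first term of \eqref{eq:oracle} equals
\[
R_L(\tS)=\frac{N}{LK}\min_{\bT}\E\|\bT\bX-\bS\|^2,
\]
because $\E\|\bT\bX-\bS\|^2=\|(\bT-\bI)\bS\|^2+K\sigma^2\|\bT\|^2$. This is the risk of the
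best $L\times L$ transformation of windows, chosen with knowledge of the signal and
rescaled to $N$ points. Projections cannot increase singular values. Hence a wrong
choice of the subspaces adds at most $(pN/L+6qL)\sigma^2$ to the bound. This
quantifies the robustness to a wrong model observed in \cite{GS}.
\end{remark}

The remainder in \eqref{eq:oracle} has the right order.

\begin{proposition}
For $L\le K$ and any estimator $\check\tS$,
\[
\sup_{\tS}\bigl(\E\|\check\tS-\tS\|^2-R_L(\tS)\bigr)\ge L\sigma^2/40 .
\]
\end{proposition}

\begin{proof}
Take $\sigma=1$ and let $\tS$ be standard white Gaussian noise. The Bayes risk is $N/2$.
Let $\nu_i$ be the eigenvalues of $\bS\bS^\T/K$, and put
$\alpha_k=\E\tr(\bS\bS^\T/K-\bI)^k$. Then $\alpha_1=0$. Each entry of the matrix has
variance at least $1/K$, so $\alpha_2\ge L^2/K$.

The third moment is $K^{-3}$ times a sum, over three row indices and three column
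indices, of expectations of products of three centered quadratic factors. Each
expectation splits into eight Gaussian pairings. Every pairing links the first factor
to the other two, and so determines two column indices from the remaining four
indices. Thus $\alpha_3\le8L^3/K^2\le8\alpha_2$. By the Cauchy--Schwarz inequality,
\[
\E\sum_i\frac{(\nu_i-1)^2}{\nu_i+1}\ge\frac{\alpha_2^2}{\alpha_3+2\alpha_2}
\ge\frac{L^2}{10K}.
\]
The identity $\frac{\nu}{\nu+1}=\frac12+\frac{\nu-1}{4}-\frac{(\nu-1)^2}{4(\nu+1)}$ now gives
$\E R_L(\tS)\le N/2-L/40$.
\end{proof}

\subsection{Algorithm}

Both procedures need only the decomposition \eqref{eq:dec}. Neither involves a grouping
of components or a choice of rank.

\begin{algo}[Regression on supporting series]\ \\
\emph{Input:} The series $\tX,\tY^{(1)},\ldots,\tY^{(d)}$, the window length $L$ and the
projection subspaces.\\
\emph{Output:} The estimate $\hat\theta$.
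\begin{enumerate}
\item Form the projected trajectory matrices of $\tX$ and of the supporting series.
\item Form the polynomial $\vartheta\mapsto\det\bW(\tX-\tY_\vartheta)$, of degree at most $2m$.
\item Return a point of its global minimum.
\end{enumerate}
\end{algo}

The law of the supporting series and the number $\ell$ are not used. For $d=1$ the last
step reduces to finding the real roots of one polynomial. For larger $d$ the problem is
non-convex, and we make no claim about its computational cost.

The criterion can also be read as a projection on the supporting series. Let $\bC'$ be
the projection of the rows of $\bX^\circ$ on the span of the rows of all
$\bY^\circ_\delta$, and let $\bX'=\bX^\circ-\bC'$. Then
\[
\bW(\tX-\tY_\vartheta)=\bX'(\bX')^\T+(\bC'-\bY_\vartheta^\circ)(\bC'-\bY_\vartheta^\circ)^\T .
\]
So the model is fitted to the projection part $\bC'$, with weights supplied by the SVD
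of the remainder $\bX'$.

\begin{algo}[Signal extraction]\ \\
\emph{Input:} The series $\tX$, the variance $\sigma^2$, the projection subspaces and a
window length with $\kappa>0$.\\
\emph{Output:} The estimates $\widetilde\tS$ and $\widehat\tS$.
\begin{enumerate}
\item Compute the decomposition \eqref{eq:dec} and the matrix \eqref{eq:shr}.
\item Obtain $\widetilde\tS$ by diagonal averaging, and put
$\hat s_n=x_n+(w_n/L)(\tilde s_n-x_n)$.
\end{enumerate}
\end{algo}

\section{Examples}\label{sec:ex}

The examples are analytic and use $p=q=0$. Unless stated otherwise, in the regression
examples $d=1$ and the supporting series is standard white Gaussian noise independent
of the residual. Then $\ell=L$, and \eqref{eq:main} becomes \eqref{eq:intro}.

\subsection{SSA and least squares}

For a fixed residual, the mean squared error of least squares is $\|\tZ\|^2/(N(N-2))$.
The harmonic mean in \eqref{eq:intro} does not exceed the arithmetic mean, which is at
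most $\|\tZ\|^2/K$. Thus the SSA estimate is never worse than least squares by more than
a factor $1+CL/N$.

It can be arbitrarily better. Let $\tZ$ be a series of rank at most $r\ge1$ plus white
noise of variance $\sigma^2$. A linear trend with a sine wave, as simulated in \cite{GS},
has $r=4$. The matrix $\E\,\bW(\tZ)/K$ has at least $L-r$ eigenvalues equal to $\sigma^2$.
For $N\ge Cr$ and $L=\lceil\sqrt{rN}\rceil$, Corollary~\ref{cor:gls}(a) gives
\[
\E(\hat\theta-\theta)^2\le\Bigl(1+C\sqrt{\frac rN}\Bigr)\frac{\sigma^2}{N}.
\]
The bound is uniform over amplitudes, frequencies and growth rates, and the frequencies
need not be separated. For Gaussian noise, the minimax risk would be $\sigma^2/(N-2)$
even if the finite-rank component were known.

\subsection{SSA and generalized least squares}

A window proportional to $N$ gives rates faster than $1/N$. Let $\tZ$ be the $k$th
difference of standard white noise, $k\ge1$. Then $u^\T\Sigma_Lu$ is the squared norm of
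the $k$th difference of the vector $u$ extended by zeros. Sampling $u$ from a smooth bump
function shows that the smallest eigenvalue of $\Sigma_L$ is $O(L^{-2k})$. With
$L=\lfloor N/C\rfloor$ for a large constant $C$, we get
\[
\E(\hat\theta-\theta)^2=O(N^{-2k}).
\]
GLS on the whole series has no better order. Indeed, let $\bT$ be the lower bidiagonal
$N\times N$ difference matrix. Then $\Sigma_N\succeq\bT^k(\bT^k)^\T$ and
$\|\bT^{-1}\|\le N$, so the GLS variance is at least $1/\tr\Sigma_N^{-1}\ge N^{-2k}$.

Suppose instead that $\tZ$ is stationary and its spectral measure vanishes on an
interval. Choose a real polynomial whose modulus is at most $1$ on the spectrum and
exceeds $1$ somewhere on the unit circle. The coefficient vectors of its powers show that
the smallest eigenvalue of $\Sigma_L$ is exponentially small in $L$. So the error of the
same estimator is exponentially small in $N$. In neither case does the estimator know the
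type of the residual.

The comparison with GLS on a part of the series cannot be replaced, in general, by a
comparison with GLS on all of it.

\begin{proposition}
Let $N=2k+1\ge3$. There are no estimator and finite constant $A$ such that, for all
$\theta$ and all centered stationary Gaussian residuals, the mean squared error is at most
$A$ times the variance of the best linear unbiased estimator based on $N$ observations.
\end{proposition}

\begin{proof}
Let $z_n=\sum_{j=1}^k(a_j\cos\omega_jn+b_j\sin\omega_jn)$ with independent standard normal
$a_j,b_j$ and distinct $\omega_j\in(0,\pi)$. The $2k$ sinusoids span the hyperplane
orthogonal to the coefficients of $\chi(t)=\prod_j(t^2-2t\cos\omega_j+1)$. Almost surely
$\tY$ is not in this hyperplane, so the best linear unbiased estimator is exact. The
supposed estimator would also be exact, even if the $\omega_j$ were drawn uniformly at
random.

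The roots of $\chi$ are simple. Hence, for suitable $a_1,b_1$, the derivative of $\tZ$ in
$\omega_1$ is not in the hyperplane. The analytic map $(a,b,\omega)\mapsto\tZ$ therefore has
rank $N$ almost everywhere, and with random frequencies $\tZ$ has a density on $\R^N$. The
law of $(\tX,\tY)$ is then continuous in $\theta$ in total variation. But an exact estimator
would make these laws mutually singular.
\end{proof}

Some regularity of the supporting series is needed as well. If $\tY$ and $\tZ$ are
independent Gaussian constants, the data reduce to two numbers, and no estimator is
consistent.

\subsection{SSA and the Wiener--Kolmogorov filter}

Let the signal in Theorem~\ref{th:stein} be centered, second-order stationary and
independent of the noise. Let $g\,d\omega$ be the absolutely continuous part of its
spectrum. By \eqref{eq:oracle} and Jensen's inequality,
\[
\frac1N\,\E\|\widehat\tS-\tS\|^2\le\sigma^2-\frac{\sigma^4}{L}\tr(\Sigma_L+\sigma^2\bI)^{-1}
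+\frac{9L\sigma^2}{N}.
\]
The proof of Corollary~\ref{cor:asy} with $\mathbf f=1$ shows that the lower limit of
$L^{-1}\tr(\Sigma_L+\sigma^2\bI)^{-1}$ is at least $\int(g+\sigma^2)^{-1}d\omega$. So, if
$L\to\infty$ and $L/N\to0$, the upper limit of the risk per point is at most
$\int\sigma^2g/(g+\sigma^2)\,d\omega$. This is the error of the two-sided
Wiener--Kolmogorov filter.

For a signal of rank $r$ much smaller than $N$, the best window in \eqref{eq:oracle} gives
a total risk of order $\sigma^2\sqrt{rN}$. Estimators designed for this class attain
$\sigma^2r$ up to logarithmic factors \cite{Ostrovskii}. Theorem~\ref{th:stein} does not
compete with them; its merit is that it holds for every signal with the leading constant
$1$.

\section{Conclusion}\label{sec:concl}

As far as negative moments of the determinant are concerned, adding a regular Gaussian
series to an arbitrary series acts almost like adding its covariance to the
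lag-covariance matrix. This remains true for windows proportional to the series length
and after the projections of \cite{GS}. The reason is a symmetry between the filters
applied to the rows and to the columns of a Hankel matrix.

For regression on regular Gaussian supporting series, this leads to an estimator with the
accuracy of windowed GLS for every residual independent of them. For white Gaussian noise
of known variance, it leads to an SSA reconstruction that improves on the data for every
signal and satisfies an oracle inequality with a remainder of the optimal order.

Several questions remain open. The proofs use Gaussian integration by parts, and it would
be useful to admit other supporting series, in particular binary ones. The number $d$ of
coefficients is fixed, whereas a whole transfer function requires $d$ comparable with $L$.
Finally, we have not considered a data-driven choice of the window length.

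\end{document}
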